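# Differential Privacy via Reversible Tracking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many summaries of a data set are built by a long sequence of data-dependent decisions, and the usual privacy analysis pays for every one of them. Adaptive histograms are a known exception: their privacy cost can be made independent of their depth. We look for a general principle of this kind.

We show that pure differential privacy is equivalent to a property of deterministic dynamic data structures. A *reversible tracker* keeps a valid output while records are inserted and deleted in batches, and its previous state can always be recovered from its current state and the current data. Take any problem with finitely many possible outputs. An $\epsilon$-differentially private mechanism with success probability $p$ yields a reversible tracker whose state grows, amortized, by $\epsilon$ nats per update plus $\ln(1/p)$ nats per batch. Conversely, such a tracker yields a $2\epsilon$-differentially private mechanism with success probability $p$. The factor of two is necessary.

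As a consequence, every deterministic fully dynamic algorithm whose output changes have a short enough amortized description can be made private. We apply this to histograms of unrestricted depth whose cuts are chosen from a finite family by the data. We also apply it to weighted synthetic data on a finite domain, obtaining relative accuracy for queries that analysts of short description choose after seeing the release. Our mechanisms are not efficient. If one-way functions exist, the general reduction cannot be.

## 1. INTRODUCTION

An agency that publishes a summary of its records has two concerns that look unrelated. The summary should not disclose any one person's record. It should also be cheap to keep current as records come and go. The first concern is addressed with random noise, and the second with deterministic data structures and amortized analysis.

We show that, with the right measure of cost, these are the same problem.

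Our starting point is the improved adaptive histogram of [1]. It descends a fixed taxonomy, discards a few records at every split, and has a privacy cost independent of its depth. The discarding can be read as an amortization scheme, in which each decision is paid for by records that are never charged again. This suggests that privacy should depend on the information released per record inserted or deleted, and not on the number of decisions.

We prove a statement of this form for arbitrary release problems, together with a converse. We then return to two matters raised in [1]. One is to let the data choose the taxonomy, with a formal guarantee relative to optimal $k$-anonymization. The other is to support an analyst whose questions are not fixed in advance.

### 1.1 Related Work

For a fixed taxonomy, depth-independent privacy appears in [1] and in PrivTree [27]. Lebeda and Wu [19] recently obtained optimal error for finding the heavy nodes of a public binary trie, using one exponential mechanism over subtrees. When the cuts depend on the data, the standard approach divides the privacy budget among the levels [10].

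Privacy has been characterized for particular kinds of tasks. Pure private learning is governed by representation dimension [5], and approximate private learning by online learnability [9]. Private estimation is closely tied to robust estimation [3, 18]. McGregor et al. [21] relate two-party privacy to communication complexity. Our characterization assumes no structure on the task.

Connections to dynamic algorithms have mostly had other aims. Beimel et al. [4] use privacy to protect dynamic algorithms from adaptive adversaries, and Gogate et al. [15] convert streaming approximation algorithms into private continual releases. We use a non-private dynamic algorithm to solve a static private problem. The iterative constructions of [16, 17] also start from online algorithms, but they pay for each round by composition.

Technically, the closest works are the inverse sensitivity mechanism [2], the extension theorem of [7], and the transcript envelope of Fitzsimons [13]. Each weighs an outcome by the distance to a data set that explains it. We weigh it by the length of an entire *history* of updates that explains it. This is what lets an amortized bound stand in for a problem-specific accuracy analysis.

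### 1.2 Contributions

Our main result, Theorem 1, is the equivalence between pure privacy and reversible tracking for problems with finitely many outputs. If the family of admissible data sets is also finite, trackers characterize the exponential mechanism exactly, with no loss in either parameter. We know of no earlier equivalence of this kind.

Theorem 4 is the form most useful for designing mechanisms. Suppose a deterministic algorithm maintains a valid output under insertions and deletions, and announces each change in a message. Charge each message its length plus $\ln(2/\beta)$. If the amortized charge per update is below $\epsilon/2$, then an $\epsilon$-differentially private mechanism finds a valid output with probability $1-\beta$. The output is valid for the true data set, with no further relaxation.

We give two applications, both accurate on data sets of at most $n$ records.

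* Given a finite family $\mathcal C$ of cuts, we release a decision tree with at least $k$ records in each leaf, in which no leaf can be cut into two parts of $k+\tau$ records. Here $\tau=O(\epsilon^{-1}\log(n|\mathcal C|/\beta))$ for $\epsilon\le1$, and we require $\tau\le k\le|D|$ for the input $D$. The depth plays no role.
* On a finite domain $X$, we release weighted synthetic data that answers a query of true count $v$ with error $O(\sqrt{Bv}+B)$. For $\epsilon\le1$ we have $B=O(\epsilon^{-1}\log(n|X|)(\ell+\log(2/\beta)))$. Here $\ell$ is the description length of the analyst, who may choose the query after reading the release.

All of these are existence results, with no bound on running time.

### 1.3 Overview of Techniques

To make a tracker private, we do not run it on the input. We consider every state it could ever reach, and score that state by the cheapest history that produces it and then moves to the input. This score is a work function in the sense of online algorithms [8]. It has low sensitivity by the triangle inequality. The growth bound makes the exponential weights summable, as in Patterson's construction of measures from Poincaré series [23].

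For accuracy, take any state and let the tracker process one more batch, ending at the true input. The result is a valid state of nearly the same weight. Reversibility ensures that different states lead to different valid states, so the valid states carry most of the weight. No union bound is involved.

For the converse, we store an output together with an integer, and use the integer as a recyclable supply of randomness. The idea comes from asymmetric numeral systems [11] and bits-back coding [24]. When one record changes, privacy ensures that recycling multiplies the size of the supply by only about $e^\epsilon/p$.

### 1.4 Paper Outline

Section 2 gives the definitions. Section 3 proves the equivalence and the reduction from dynamic algorithms. Sections 4 and 5 contain the applications, and Section 6 lists open questions. Appendix A describes three limits of the reduction.

## 2. TECHNICAL PRELIMINARIES

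A data set is a finite multiset over a countable domain $X$. We write $D(x)$ for the multiplicity of $x$ in $D$, and $|A\Delta B|=\sum_x|A(x)-B(x)|$. An *update* inserts or deletes one record. Information is measured in nats.

A *release problem* consists of a family $\mathcal D$ of data sets containing $\emptyset$, a set $Y$ of outputs, and a set $V(D)\subseteq Y$ of valid outputs for each $D\in\mathcal D$. A mechanism $M$ *solves it with probability $p$* if $\Pr[M(D)\in V(D)]\ge p$ for every $D\in\mathcal D$. The mechanisms we construct are defined and private on all data sets, including those outside $\mathcal D$.

### 2.1 Differential Privacy

**Definition 1** ([12]). *A mechanism $M$ is $\epsilon$-differentially private if $\Pr[M(A)\in S]\le e^{\epsilon|A\Delta B|}\Pr[M(B)\in S]$ for all data sets $A,B$ and all events $S$.*

An *exponential mechanism with parameter $\epsilon$* [22] is given by weights $u_D(y)\ge0$ on a countable set, with
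$$u_A(y)\le e^{\epsilon|A\Delta B|}u_B(y),\qquad 0<Z_D:=\sum_yu_D(y)<\infty. \tag{1}$$
It outputs $y$ with probability $u_D(y)/Z_D$. Summing (1) gives the same comparison between $Z_A$ and $Z_B$, so the mechanism is $2\epsilon$-differentially private. Every $\epsilon$-differentially private mechanism with a countable range satisfies (1) with $Z_D=1$, by taking its probabilities as the weights.

### 2.2 Reversible Trackers

A *history* is a sequence $H=(D_1,\dots,D_t)$ of members of $\mathcal D$, where $t\ge0$ and $D_0=\emptyset$. It has $t(H)=t$ *batches* and
$$W(H)=\sum_{i=1}^t|D_{i-1}\Delta D_i|$$
updates. Batches may be empty. We write $D_H$ for $D_t$, and $(H,D)$ for $H$ followed by $D$.

**Definition 2.** *A* tracker *assigns a state $s(H)$ to each history, and an output $\mathrm{out}(s)\in Y$ to each state, so that $\mathrm{out}(s(H,D))\in V(D)$ for all $H$ and all $D\in\mathcal D$. It is* reversible *if there is a function $\mathrm{undo}$ such that*
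$$\mathrm{undo}(s(H,D),D)=s(H)\qquad\text{for all }H\text{ and all }D\in\mathcal D.$$

The function $\mathrm{undo}$ sees the current data set but not the previous one. As in reversible computation [6], any tracker can be made reversible by keeping all of its old states. The question is how fast the state must grow.

**Definition 3.** *Let $\epsilon,b>0$, and give a history the cost $c(H)=\epsilon W(H)+b\,t(H)$. Let $R(c)$ be the number of distinct states produced by histories of cost at most $c$. The tracker has* rate $(\epsilon,b)$ *if $R(c)$ is always finite and $\ln R(c)\le c+o(c)$ as $c\to\infty$.*

In other words, the states can be numbered so that the state takes asymptotically at most $\epsilon W+bt$ nats to write down.

For example, consider reporting $|D|$ exactly. Let the state be the list of signed changes in size, one for each batch. A change of $j$ can be coded in $\epsilon|j|+b$ nats provided that $\sum_{j\in\mathbb Z}e^{-\epsilon|j|-b}\le1$. The best choice is $e^{-b}=(e^\epsilon-1)/(e^\epsilon+1)$. This is exactly the probability that a count with two-sided geometric noise of parameter $\epsilon$ is correct.

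## 3. PRIVACY AND REVERSIBILITY

The agreement in this example holds in general.

**Theorem 1.** *Consider a release problem with $Y$ finite, and let $\epsilon>0$ and $0<p<1$.*

*(a) If an $\epsilon$-differentially private mechanism solves it with probability $p$, then it has a reversible tracker of rate $(\epsilon,\ln(1/p))$.*

*(b) If it has such a tracker, then a $2\epsilon$-differentially private mechanism solves it with probability $p$.*

*(c) If $\mathcal D$ is also finite, such a tracker exists if and only if an exponential mechanism with parameter $\epsilon$ solves the problem with probability $p$.*

### 3.1 From Trackers to Mechanisms

The mechanism appears in Figure 1. Its states are all those produced by some history.

```
Algorithm Release(D, λ)
  For each state s, let
      T(s,D) = inf { c(H) + ε|D_H Δ D| : s(H) = s }.
  Draw s with probability proportional to exp(-λ T(s,D)).
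  Return out(s).
```
*Figure 1: A private mechanism from a reversible tracker*

**Lemma 2.** *Suppose a release problem has a reversible tracker of rate $(\epsilon,b)$. For every $\lambda>1$, an exponential mechanism with parameter $\lambda\epsilon$ solves it with probability $e^{-\lambda b}$. If $Y$ is finite, this also holds for $\lambda=1$.*

**Proof.** Let $\lambda>1$, and put $u_D(s)=e^{-\lambda T(s,D)}>0$. The triangle inequality gives $|T(s,A)-T(s,B)|\le\epsilon|A\Delta B|$ for all data sets $A,B$. At most $R(j+1)$ states have $T(s,D)<j+1$, so
$$Z_D\le\sum_{j\ge0}R(j+1)e^{-\lambda j}<\infty.$$
Thus (1) holds with parameter $\lambda\epsilon$.

Fix $D\in\mathcal D$, and let $G$ be the set of states whose outputs lie in $V(D)$. For each state $s$, let
$$G_s=\{s'\in G:\mathrm{undo}(s',D)=s\}.$$
These sets are disjoint. Take any history $H$ with $s(H)=s$, and put $s'=s(H,D)$. By Definition 2, $s'\in G_s$. The history $(H,D)$ ends at $D$, so
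$$T(s',D)\le c(H,D)=c(H)+\epsilon|D_H\Delta D|+b.$$
It follows that
$$e^{-\lambda(c(H)+\epsilon|D_H\Delta D|)}\le e^{\lambda b}u_D(s')\le e^{\lambda b}\sum_{r\in G_s}u_D(r).$$
The supremum of the left side over all such $H$ is $u_D(s)$. Summing over $s$ gives
$$Z_D\le e^{\lambda b}\sum_{r\in G}u_D(r). \tag{2}$$
This is the claimed success probability. Adding the weights of states with a common output gives weights $U^\lambda_D(y)$ on outputs with the same properties.

Now let $Y$ be finite. Divide all the $U_D^\lambda(y)$ by the single number $\sum_yU^\lambda_\emptyset(y)$. By (1), the total weight at $D$ then lies between $e^{-\lambda\epsilon|D|}$ and $e^{\lambda\epsilon|D|}$. There are countably many pairs $(D,y)$, so a diagonal argument gives a sequence $\lambda\downarrow1$ along which every weight converges. The limiting totals are positive and finite, and (1) and the success bound pass to the limit. □

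### 3.2 From Mechanisms to Trackers

Suppose we are given weights $u_D$ on a finite set $Y$. By (1), a weight that vanishes for one data set vanishes for all, and we discard such outputs.

The states of the tracker are the pairs $(y,h)\in Y\times\{1,2,\dots\}$, and $\mathrm{out}(y,h)=y$. Define the *level* of a state at $D$ by
$$L_D(y,h)=h/u_D(y).$$
The tracker starts in any state and applies Figure 2 after each batch. Ties are broken by a fixed rule.

```
Algorithm Step(s, D)
  List all states in increasing order of level at D.
  Let i be the position of s in this list.
  Return the i-th state of the list among those whose
      output lies in V(D).
```
*Figure 2: A reversible tracker from a private mechanism*

**Lemma 3.** *Let $Y$ be finite and $0<p<1$. Suppose that on $\mathcal D$ the weights satisfy (1), solve the problem with probability $p$, and have $z_0\le Z_D\le z_1$ for constants $z_0,z_1>0$. Then Figure 2 is a reversible tracker of rate $(\epsilon,\ln(1/p))$.*

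**Proof.** Only finitely many states lie below any level, and infinitely many are valid, so Step is well defined. For each $D$ it is injective and returns a valid state. It therefore defines a reversible tracker.

The number of states of level at most $z$ is $\sum_y\lfloor z\,u_D(y)\rfloor\le zZ_D$. The number of valid states of level at most $z'$ is at least $z'pZ_D-|Y|$. Put $\kappa=|Y|/z_0$. When $z'=(z+\kappa)/p$, the second number is at least the first. Hence
$$L_D(\mathrm{Step}(s,D))\le(L_D(s)+\kappa)/p. \tag{3}$$

Along a history, let $L_i$ be the level at $D_i$ of the $i$th state. Let $c_i$ be the cost of the first $i$ batches, with $b=\ln(1/p)$. By (1) and (3),
$$L_i\le\big(e^{\epsilon|D_{i-1}\Delta D_i|}L_{i-1}+\kappa\big)/p.$$
Since $e^{-c_i}\le p^i$, this gives
$$L_ie^{-c_i}\le L_{i-1}e^{-c_{i-1}}+\kappa p^{i-1}.$$
Thus $L_t\le Ce^{c_t}$, where $C=L_0+\kappa/(1-p)$. A state $(y,h)$ reached at cost at most $c$ therefore has $h\le z_1Ce^c$. We conclude that $R(c)\le|Y|z_1Ce^c$. □

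**Proof of Theorem 1.** Part (a) is Lemma 3 with $Z_D=1$. Part (b) is Lemma 2 with $\lambda=1$. Part (c) follows from both lemmas, because $z_0$ and $z_1$ exist whenever $\mathcal D$ is finite. □

**Remark:** Definition 2 lets the tracker consult the whole history at no charge. Figure 2 uses only its state and the current data. Theorem 1 therefore holds in either model.

**Remark:** The factor of two in (b) cannot be reduced. Let $\mathcal D$ consist of $\emptyset$ and the singletons $\{1\},\dots,\{m\}$. On $\{j\}$ only the output $j$ is valid, and on $\emptyset$ all $m$ outputs are. Put $u_\emptyset\equiv1$, and let $u_{\{j\}}(y)$ be $e^\epsilon$ if $y=j$ and $e^{-\epsilon}$ otherwise. Lemma 3 gives a tracker with $p=e^{2\epsilon}/(e^{2\epsilon}+m-1)$. By comparison with $\emptyset$, any $\epsilon'$-differentially private mechanism has $p\le e^{\epsilon'}/m$. Hence $\epsilon'\ge2\epsilon-o(1)$ as $m\to\infty$.

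### 3.3 Logging Algorithms

Ordinary dynamic algorithms are not reversible, but they become so if they keep a log. Assume that $\mathcal D$ is closed under removing records. Fix a countable set of *messages* $\mu$, with lengths $\ell(\mu)$ satisfying $\sum_\mu e^{-\ell(\mu)}\le1$.

A *logging algorithm* is a deterministic algorithm that starts at $\emptyset$ and processes single updates that stay within $\mathcal D$. After each update it appends finitely many messages, possibly none, to a log. Its output is a function of the log alone, and must be valid initially and after every update. Its internal memory and running time are unrestricted.

**Theorem 4.** *Let $0<\beta<1$ and $0<\rho<\epsilon/2$. Suppose there are a logging algorithm and a constant $C$ such that, after every sequence of $W$ updates,*
$$\sum_{\mu\text{ in the log}}\big(\ell(\mu)+\ln(2/\beta)\big)\le\rho W+C. \tag{4}$$
*Then an $\epsilon$-differentially private mechanism solves the problem with probability $1-\beta$. The set $Y$ may be infinite.*

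**Proof.** Process each batch as its deletions followed by its insertions, in a fixed order. Let the state be the log, divided into one block per batch. Dropping the last block undoes a batch, so this is a reversible tracker.

Put $\theta=\beta/2$ and $b=-\ln(1-\theta)$. Give a block $(\mu_1,\dots,\mu_j)$ the mass
$$(1-\theta)\prod_{i=1}^j\theta e^{-\ell(\mu_i)}.$$
These masses sum to at most one. Give a state the product of the masses of its blocks. For each $t$, the states with $t$ blocks have total mass at most one.

By (4), a state reached with $\rho W+bt\le c$ has mass at least $e^{-c-C}$. It also has $t\le c/b$. Hence
$$R(c)\le(1+c/b)e^{c+C},$$
and the tracker has rate $(\rho,b)$.

Apply Lemma 2 with some $\lambda\in(1,2]$ for which $2\lambda\rho\le\epsilon$. The mechanism is $\epsilon$-differentially private, and it succeeds with probability at least $(1-\theta)^2\ge1-\beta$. □

The constant $C$ has no effect on the conclusion. Any start-up cost and any occasional expensive rebuilding are permitted, provided that (4) holds.

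In the language of dynamic algorithms, suppose the solution is a subset of a finite set $U$, and a deterministic algorithm maintains it with amortized *recourse* $r$. This means $r$ elements added or removed per update. Then the solution can be released privately for any $\epsilon>2r\ln(2|U|/\beta)$.

## 4. HISTOGRAMS WITH LEARNED TAXONOMIES

Let $\mathcal C$ be a finite family of subsets of $X$, which we call *cuts*. They may be attribute thresholds, nodes of several different taxonomies, or arbitrary predicates. A binary tree with a cut at each internal node partitions $X$ among its leaves.

Figure 3 maintains such a tree, starting from a single leaf. To *prune* a leaf, we replace its parent by the subtree of its sibling. The records of the pruned leaf are then routed into that subtree.

```
Algorithm MaintainTree, run after each update
  While there are several leaves and one has fewer than k records,
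      prune that leaf.
  While some cut divides a leaf into two parts that each have
  at least k + τ records,
      split that leaf by that cut.
```
*Figure 3: A non-private dynamic histogram. Choices are made by a fixed rule.*

**Theorem 5.** *Let $0<\beta<1$, and let $n,k,\tau$ be positive integers with*
$$k\ge\tau>\frac4\epsilon\ln\frac{2n(|\mathcal C|+1)}\beta.$$
*There is an $\epsilon$-differentially private mechanism that, on each data set of at most $n$ records, outputs with probability at least $1-\beta$ a tree with these properties:*

*(i) If there is more than one leaf, every leaf holds at least $k$ records.*

*(ii) No cut in $\mathcal C$ divides a leaf into two parts that each hold at least $k+\tau$ records.*

**Proof.** The first loop of Figure 3 establishes (i). The second preserves (i), so it terminates, and then (ii) holds. There are never more than $n$ leaves. A message names a leaf together with either a cut or the instruction to prune. We may therefore give every message the length $\ln(n(|\mathcal C|+1))$.

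Consider a sequence of $W^+$ insertions and $W^-$ deletions that causes $S$ splits and $P$ prunings. Pruning never shrinks the region of a surviving leaf, so a leaf loses records only through deletions. A pruned leaf was created by a split with at least $k+\tau$ records, and it ends with fewer than $k$. Each deletion affects one leaf, so $P\le W^-/\tau$.

The final tree has $1+S-P$ leaves, so (i) gives $S-P\le W^+/k$. Therefore
$$S+P\le\frac{W^+}k+\frac{2W^-}\tau\le\frac{2(W^++W^-)}\tau.$$
Thus (4) holds with $\rho=(2/\tau)\ln(2n(|\mathcal C|+1)/\beta)<\epsilon/2$, and Theorem 4 applies. □

The mechanism releases only the partition. Noisy counts for its cells cost one further static histogram query [12].

### 4.1 Guarantees for k-Anonymization

Properties (i) and (ii), with $\tau=0$, are the stopping condition of the non-private Mondrian algorithm [20]. Its approximation argument carries over. The *discernibility cost* of a partition is the sum of the squares of its cell counts.

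**Corollary 6.** *Let $X=\{1,\dots,J\}^d$, and let $\mathcal C$ consist of the cuts $x_i\le v$. Take the parameters of Theorem 5, and suppose $k\le|D|\le n$. With probability at least $1-\beta$, the released partition is $k$-anonymous, and its discernibility cost is at most $8d+1$ times that of any partition of $X$ whose occupied cells all hold at least $k$ records.*

**Proof.** Assume (i) and (ii). By (i) and $|D|\ge k$, every leaf holds at least $k$ records. Consider a leaf with $a$ records, and let $f$ be the largest multiplicity among them. We claim that $a\le4dk+f$.

This is clear if $a<k+\tau$. Otherwise, for each $i$ let $v_i$ be the least value such that at least $k+\tau$ of the leaf's records have $x_i\le v_i$. Fewer than $k+\tau$ of them have $x_i<v_i$. By (ii), fewer than $k+\tau$ have $x_i>v_i$. So all but at most $2d(k+\tau)\le4dk$ of them equal $(v_1,\dots,v_d)$, which proves the claim.

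Since $f\le a$, the claim gives $a^2\le4dka+fa\le8dka+f^2$. The total cost is therefore at most $8dk|D|+\sum_xD(x)^2$. Every competing partition costs at least $k|D|$, and also at least $\sum_xD(x)^2$. □

This supplies an approximation guarantee of the kind that the heuristic in [1, Section 4.1] lacks.

**Remark:** The logarithm in the lower limit on $k$ is needed. Let $d=1$, $\beta\le1/2$ and $n\ge2(k+\tau)$. Take $k+\tau$ copies of each of $v$ and $v+1$. Properties (i) and (ii) force the root cut to be $x_1\le v$. Comparing these $J-1$ data sets with $\emptyset$ gives $(J-1)e^{-2\epsilon(k+\tau)}/2\le1$. Hence $k+\tau\ge(2\epsilon)^{-1}\ln((J-1)/2)$.

## 5. SYNTHESIS FOR EXPLORATORY ANALYSIS

Let $X$ be finite, with $|X|\ge2$. A *weighted data set* is a function $g:X\to[0,\infty)$. For a query $q:X\to[0,1]$, write $q(g)=\sum_xq(x)g(x)$, and define $q(D)$ in the same way.

An *analyst* is any function $a$ that maps a weighted data set $g$ to a query $a(g)$. It might, for instance, fit a model to $g$ and ask about the subpopulation that the model finds most surprising. Fix a countable family of analysts with lengths satisfying $\sum_ae^{-\ell(a)}\le1$. Given $n\ge1$ and $0<\beta<1$, put
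$$B_a=1+\frac3\epsilon\ln(n|X|)\big(\ell(a)+\ln(4/\beta)\big).$$
We say that $g$ is *accurate for $a$* if the query $q=a(g)$ satisfies
$$|q(g)-q(D)|\le2\max\Big(B_a,\sqrt{B_a\,q(g)}\Big). \tag{5}$$
The analyst can compute the right side from the release alone.

Figure 4 maintains accuracy by a variant of multiplicative weights [17], starting from $g\equiv1/|X|$.

```
Algorithm MaintainWeights, run after each update
  While g is inaccurate for some analyst,
      let a be the first such analyst, and let q = a(g).
      σ ← sign(q(D) - q(g)).  Log the message (a, σ).
      η ← σ · min(1, sqrt(B_a / q(g))).
      For each x, g(x) ← g(x) · exp(η q(x)), clipped to [1/|X|, n].
```
*Figure 4: Non-private dynamic synthetic data*

**Theorem 7.** *There is an $\epsilon$-differentially private mechanism that, on each data set of at most $n$ records, outputs with probability at least $1-\beta$ a weighted data set that is accurate for every analyst in the family.*

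**Proof.** The initial $g$ is accurate on $\emptyset$, because $q(g)\le1\le B_a$. If $q(g)=0$ then $q\equiv0$ and (5) holds, so $\eta$ is always defined. The log determines $g$. Give the message $(a,\sigma)$ the length $\ell(a)+\ln2$.

Consider the potential
$$\Phi=\sum_x\Big(g(x)+D(x)\ln\frac n{g(x)}\Big)\ge0.$$
It starts at one. An insertion raises it by at most $\ln(n|X|)$, and a deletion does not raise it.

In a pass of the loop, the failure of (5) gives $\eta(q(D)-q(g))>2B_a$. Also $\eta^2q(g)\le B_a$. Using $e^z\le1+z+z^2$ for $|z|\le1$, the change in $\Phi$ before clipping is
$$\sum_xg(x)\big(e^{\eta q(x)}-1\big)-\eta q(D)\le\eta\big(q(g)-q(D)\big)+\eta^2q(g)\le-B_a.$$

Clipping down to $n$ does not raise $\Phi$, since $z-D(x)\ln z$ is nondecreasing for $z\ge n\ge D(x)$. Clipping up to $1/|X|$ raises each term by at most $1/|X|$. Each pass therefore lowers $\Phi$ by at least $B_a-1$. This quantity is bounded away from zero, so the loop terminates.

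After $W$ updates, the total decrease is at most $1+W\ln(n|X|)$. By the definition of $B_a$,
$$\sum_{(a,\sigma)\text{ in the log}}\big(\ell(a)+\ln2+\ln(2/\beta)\big)\le\frac\epsilon3W+\frac\epsilon{3\ln(n|X|)}.$$
Theorem 4 applies with $\rho=\epsilon/3$. □

Substituting $q(g)\le q(D)+|q(g)-q(D)|$ in (5) and solving gives
$$|q(g)-q(D)|\le2\sqrt{B_a\,q(D)}+4B_a.$$

A fixed finite family $Q$ of queries is the special case of constant analysts with $\ell=\ln|Q|$. The family may mix taxonomy counts with contingency-table marginals. For $\epsilon\le1$ and every $\zeta\in(0,1]$, we get relative error $\zeta$ with additive error
$$O\big(\log(n|X|)\log(2|Q|/\beta)/(\zeta\epsilon)\big).$$
The pure-privacy bound of PREM [14] has an additive term that grows as $\sqrt n$, and its polylogarithmic bound requires approximate privacy. Bounding $q(D)$ by $n$ also recovers the square-root rate of [13], with $\log(n|X|)$ in place of $\log|X|$.

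**Remark:** Unweighted records can be sampled from $g$, with the usual sampling error. The theorem covers analysts who read $g$. It does not cover queries chosen after reading such a sample and then evaluated on that sample.

## 6. CONCLUSIONS / FUTURE DIRECTIONS

For problems with finitely many outputs, the best privacy parameter is within a factor of two of the best growth rate per update of a reversible tracker. This allows the existence of a private mechanism to be proved by an amortized analysis with no probability in it.

The main open question is computational. Appendix A rules out a general efficient reduction, but a particular tracker, such as that of Figure 3, might still admit an efficient private counterpart. It would also be interesting to find a deterministic characterization of approximate differential privacy, which our results do not provide.

## APPENDIX

## A. LIMITS OF THE REDUCTION

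**Randomization against a fixed update sequence is not enough.** Let the data sets be the subsets of $\{1,\dots,n^2\}$. Require the output to be a member of $D$ whenever $|D|\ge n$.

Choose a random order of the domain. An algorithm wakes when $|D|$ reaches $n$, and sleeps when $|D|$ falls below $n/2$. It logs the first member of $D$ on waking, and again whenever that member changes while it is awake. On a fixed update sequence, each update while awake causes a change with probability at most $2/n$. Wakings are at least $n/2$ updates apart. For fixed $\beta$, the expected charge per update in (4) is therefore $O((\log n)/n)$.

Now let $M$ be $\epsilon$-differentially private. Take a uniform set $A$ of size $n-1$ and a uniform $x\notin A$, and put $D=A\cup\{x\}$. Then
$$\Pr[M(D)\in D]=n\Pr[M(D)=x]\le ne^\epsilon\Pr[M(A)=x]\le\frac{ne^\epsilon}{n^2-n+1},$$
which tends to zero. So Theorem 4 fails for randomized algorithms that satisfy (4) only in expectation on each fixed sequence.

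**Logs alone do not characterize privacy.** Let a record be either a star or a vector in $\{0,1\}^m$, and put $K=\lceil(4/\epsilon)\ln(2/\beta)\rceil$. If there are exactly $iK$ stars, with $1\le i\le m$, the output must differ by less than $K/2$ from the sum of the $i$th coordinates. Otherwise every output is valid. Two counts with Laplace noise of scale $2/\epsilon$, one for the stars and one for the selected coordinate, solve this with probability $1-\beta$ for every $m$.

Consider a cycle of $4m$ batches of $K$ updates each. It inserts $mK$ vectors whose sum is any chosen point of $\{K,2K,\dots,mK\}^m$, then inserts $mK$ stars, and then deletes everything. The outputs at the ends of the batches determine the chosen point.

Suppose a logging algorithm satisfies (4). After $r$ cycles, the tracker in the proof of Theorem 4 has at least $m^{mr}$ possible states, at cost $4mr(\rho K+b)$. Letting $r$ grow gives $\rho\ge(\ln m-4b)/(4K)$, which is unbounded in $m$. Theorem 4 therefore has no general converse, and the more general reversible trackers are needed in Theorem 1.

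**Polynomial time cannot be preserved.** Ullman and Vadhan [25] prove the following, assuming that one-way functions exist. For some constant $\alpha>0$, no polynomial-time differentially private algorithm, given polynomially many records in $\{0,1\}^d$, outputs synthetic records that preserve all two-way marginal frequencies to within $\alpha$.

The non-private problem has an efficient logging algorithm. Let $\mathcal D$ be the data sets of size at most $n$, and require accuracy at size exactly $n$. Every $\lfloor\alpha n/8\rfloor$ updates, log $O(\alpha^{-2}\log d)$ records that match the current marginals to within $\alpha/2$. Such records can be found deterministically in polynomial time by derandomized sampling [26]. For fixed $\beta$, this gives (4) with $\rho=O(d\log d/(\alpha^3n))$, which is below $\epsilon/2$ for a polynomial $n$. Theorem 4 then gives a private mechanism, and by [25] no such mechanism runs in polynomial time.
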